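\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\xm}{\xi_{\max}}
\newcommand{\xc}{x^{\tt c}}
\DeclareMathOperator{\spec}{spec}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Consistent Conjectural Variations Equilibrium:\\ Local Stability \& Persistence Beyond Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local stability criterion is given for consistent conjectural variations equilibria of two-player games with finite dimensional actions, nonquadratic costs and nonlinear conjectures. Costs and conjectures have $n$th derivatives bounded by $CR^n n!\,\gamma^{n(n-1)/2}$; this is the analytic class for $\gamma=1$ and includes all Gevrey functions for $\gamma>1$. A regular equilibrium with conjecture slopes $L_1,L_2$ is exponentially stable under best response if $\gamma^2\rho(L_1L_2)<1$ and the spectral radii of an explicit sequence of matrices tend to a limit below one. Under a nondegeneracy condition on the externalities, both conditions are necessary. Equilibria that meet the criterion persist, and remain locally unique and attracting, in all nearby games of the class. In scalar games with nonzero externalities and $\gamma>1$, local uniqueness is lost when $\gamma^2|L_1L_2|>1$.
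\end{abstract}

\section{Introduction}
An agent that interacts repeatedly with another can form a model of how the other reacts, and then optimize against that model. The resulting policy is what the other agent must model next. When this process comes to rest, each model equals the policy it describes, and the agents are at a \emph{consistent conjectural variations equilibrium} (CCVE). Whether such an equilibrium can be expected in practice depends on whether small modeling errors die out.

Several fields have studied this process. Opponent models are used in multi-agent learning \citep{foerster}, and CCVE describe the outcome of human--machine experiments \citep{chasnov}. In oligopoly theory, \citet{bresnahan} found a unique consistent conjecture among polynomials in a linear duopoly, and \citet{robson} showed that existence can fail for other specifications. With general conjectures, \citet{laitner} and \citet{boyer} obtained a continuum of outcomes; see \citet{figuieres} for a survey. \citet{basar} formulate the functional differential equations for a CCVE and treat them by Taylor expansion to a finite order. For the related supply function equilibria, \citet{baldick} examine stability under polynomial approximations of the best response. Recent work on designing \citep{morri} and learning \citep{light} conjectures uses finite dimensional families of them.

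The closest result is that of \citet{calderone}. For quadratic costs and affine conjectures, they show that the slopes evolve by a linear fractional transformation, and that a fixed point is stable when it corresponds to the dominant invariant subspace of a matrix built from the costs. They regard the quadratic game as a local approximation of a general one. However, a best response depends on the \emph{derivative} of the conjecture, so the curvature of one conjecture affects the slope of the next. The dynamics of a general game are therefore infinite dimensional, and they lose a derivative at every step.

\textbf{Contributions.} We extend the stability theorem of \citet{calderone} to nonquadratic costs and nonlinear conjectures, in a scale of regularity classes indexed by $\gamma\ge1$. Theorem~\ref{thm:main} gives two conditions for local exponential stability of a regular equilibrium: a threshold $\gamma^2\rho(L_1L_2)<1$, and a spectral condition computed from Taylor coefficients. They are sufficient, and they are necessary under a nondegeneracy condition on the externalities. For affine equilibria of quadratic games the spectral condition is a finite list of matrix tests, the first of which is the earlier criterion. The other tests matter even in the linear Cournot duopoly, and for general costs no finite Taylor expansion decides stability. Below the threshold, and provided $1$ is not an eigenvalue, we prove existence and local uniqueness of CCVE in all nearby games. Strictly above it, for $\gamma>1$ and scalar games with nonzero externalities, every nearby action profile is the outcome of a CCVE.

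Several of our tools are borrowed. The weights are the $q$-Gevrey weights of \citet{bezivin}, and the majorant estimates are standard for Denjoy--Carleman classes \citep{rainer}. Compactness gained from composition with a contraction is familiar from transfer operators \citep{ruelle}. Spectra of composition--differentiation operators in one variable were computed in the triangular case by \citet{fatehihammond} and \citet{fatehi}; formula \eqref{eq:scalar} below is a computation of their type. The contrast between uniqueness and multiplicity resembles that between retarded and advanced pantograph equations \citep{katomcleod}.

\section{Preliminaries}
Player $i\in\{1,2\}$ chooses $x_i\in\R^{d_i}$ to minimize a smooth cost $f_i(x_1,x_2)$, and conjectures that $x_{-i}=c_{-i}(x_i)$. Put $d=d_1+d_2$. A \emph{conjecture pair} is a map of $\R^d$ of the form $c(x)=(c_1(x_2),c_2(x_1))$. Its \emph{update} $c^+$ is the pair of best response policies, defined by
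\begin{equation}\label{eq:foc}
\nabla_if_i(x)+Dc_{-i}(x_i)^\top\nabla_{-i}f_i(x)=0\quad\text{at }x_i=c_i^+(x_{-i}),\qquad i=1,2.
\end{equation}
For quadratic costs and affine $c$, this is the iteration of \citet{calderone}.

\begin{definition}\rm
A point $\xc$ and a smooth conjecture pair $c$ with $c(\xc)=\xc$ form a \emph{first-order CCVE} if \eqref{eq:foc} holds with $c^+=c$ for all $x_{-i}$ near $\xc_{-i}$. They form a \emph{CCVE} if, in addition, each map $x_i\mapsto f_i(x_i,c_{-i}(x_i))$ has a positive definite Hessian at $\xc_i$.
\end{definition}

Throughout, $c$ is a first-order CCVE, translated so that $\xc=0$. We write $\rho(\cdot)$ for the spectral radius and set
\[
L_i=Dc_{-i}(0),\qquad \bL=Dc(0)=\begin{bmatrix}0&L_2\\L_1&0\end{bmatrix},\qquad\text{so that}\quad\rho(\bL)^2=\rho(L_1L_2).
\]

\subsection{The Update as a Single Equation}
For $y,x\in\R^d$ define
\begin{align*}
F(y,x)&=\big(\nabla_1f_1(y_1,x_2),\nabla_2f_2(x_1,y_2)\big),\\
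G(y,x)&=\big(\nabla_1f_2(x_1,y_2),\nabla_2f_1(y_1,x_2)\big),\\
E(y,x)&=F(y,x)+Dc(y)^\top G(y,x).
\end{align*}
Then $E(c(x),x)=0$, and the value at $x$ of the update of a pair $c+\phi$ is a root $y$ of
\begin{equation}\label{eq:update}
E(y,x)+D\phi(y)^\top G(y,x)=0.
\end{equation}
The $i$th block of this equation involves only $y_i$ and $x_{-i}$. Let
\[
P(x)=D_yE(c(x),x),\qquad g(x)=G(c(x),x).
\]
The matrix $P(0)$ is block diagonal, with blocks $P_1,P_2$. We call $c$ \emph{regular} if both are invertible, and we assume this from now on. Differentiating $E(c(x),x)=0$ shows that the Hessian in Definition~1 equals $P_i(I-L_{-i}L_i)$, so every CCVE is regular.

Formal linearization of \eqref{eq:update} gives the following operator on conjecture pairs:
\begin{equation}\label{eq:Omega}
(\Omega\phi)(x)=-P(x)^{-1}D\phi(c(x))^\top g(x).
\end{equation}
Let $J_N$ take the Taylor polynomial of degree $N$ at $0$, and let $\Omega_{[N]}$ be $J_N\Omega$ restricted to polynomial pairs of degree at most $N$. This is a finite matrix, computable from finitely many derivatives of $f$ and $c$ at $0$.

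\subsection{Regularity Classes}
Fix $\gamma\ge1$ and put $w_n=\gamma^{-n(n-1)/2}$. Give $\R^d$ a norm of the form $|x|=\max\{|x_1|,|x_2|\}$, with closed balls $\B_a$. For a map $\phi$ that is smooth on $\B_a$ up to the boundary, set
\[
|\phi|_{n,a}=\frac1{n!}\sup_{\B_a}\|D^n\phi\|,\qquad \|\phi\|_{a,r}=\sum_{n\ge0}w_nr^n|\phi|_{n,a},
\]
using multilinear operator norms. Let $[\phi]_{a,r}$ be the same sum without the term $n=0$. We write $\|\phi\|_r$ and $[\phi]_r$ when $a=r$. For $a=0$ these formulas apply to formal power series.

A map is \emph{of class $\gamma$} if $\|\phi\|_r<\infty$ for some $r>0$. Class $1$ consists of the analytic germs. Every class $\gamma>1$ contains all Gevrey functions, and hence cutoff functions. \emph{We assume that $f_1,f_2$ and $c$ are of class $\gamma$.} Let $X_r$ be the Banach space of conjecture pairs on $\B_r$ with $\|\phi\|_r<\infty$.

\begin{lemma}\label{lem:calc}
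\begin{enumerate}
\item[i.] If $b$ is bilinear, then $\|b(\phi,\psi)\|_{a,r}\le\|b\|\|\phi\|_{a,r}\|\psi\|_{a,r}$.
\item[ii.] If $h(\B_a)\subset\B_{a'}$ and $[h]_{a,r}\le s$, then $\|\phi\circ h\|_{a,r}\le\|\phi\|_{a',s}$.
\item[iii.] $\|D\phi\|_{a,s}=\sum_{n\ge1}n(\gamma s)^{n-1}w_n|\phi|_{n,a}$. Hence $\|D^j\phi\|_{a,s}\le C\|\phi\|_{a,r}$ whenever $\gamma^js<r$.
\item[iv.] A sequence bounded in $\|\cdot\|_{a,r}$ has a subsequence that converges uniformly with all derivatives, and the limit obeys the same bound.
\item[v.] Fix $r$ and $\kappa<1/\gamma$. There is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
\[
\|D\phi\circ h-D\phi\circ h'\|_r\le\omega(\|h-h'\|_r)\,\|\phi\|_r
\]
for all $h,h':\B_r\to\B_r$ with $[h]_r,[h']_r\le\kappa r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the Leibniz rule and $w_{m+n}\le w_mw_n$. For (ii), Fa\`a di Bruno's formula expresses $D^n(\phi\circ h)/n!$ as the symmetrization of
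\[
\sum_k\ \sum_{\substack{n_1+\dots+n_k=n\\ n_j\ge1}}\frac{D^k\phi\circ h}{k!}\Big(\frac{D^{n_1}h}{n_1!},\dots,\frac{D^{n_k}h}{n_k!}\Big).
\]
Since $\binom n2\ge\binom k2+\sum_j\binom{n_j}2$, we have $w_n\le w_k\prod_jw_{n_j}$. The terms with a given $k$ therefore contribute at most $w_ks^k|\phi|_{k,a'}$ to the norm. Part (iii) follows from $|D\phi|_{n-1,a}=n|\phi|_{n,a}$ and $w_{n-1}=\gamma^{n-1}w_n$. Part (iv) follows from the Arzel\`a--Ascoli theorem and Fatou's lemma.

For (v), expand both compositions as in (ii). By the identity in (iii), the terms with $k\ge N$ contribute at most $2r^{-1}\sup_{n>N}n(\gamma\kappa)^{n-1}\|\phi\|_r$. In the terms with $k<N$, replace $h$ by $h'$ one factor at a time, using the mean value theorem for the factor $D^{k+1}\phi\circ h$. These terms contribute at most $C_N\|h-h'\|_r\|\phi\|_r$. Now take the infimum over $N$.
\end{proof}

Thus class $\gamma$ is closed under products, composition and differentiation. It is also closed under matrix inversion, which is composition with an analytic map.

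A sequence of smooth pairs $c^0,c^1,\dots$ on $\B_s$ is an \emph{orbit} if $c^{k+1}$ satisfies the update equation for $c^k$ at every $x\in\B_s$ with $c^{k+1}(x)\in\B_s$.

\begin{definition}\label{def:stable}\rm
The equilibrium $c$ is \emph{exponentially stable in class $\gamma$} if for every $r>0$ there are $s\in(0,r]$, $\delta,C>0$ and $\theta\in(0,1)$ with the following property. Whenever $\phi\in X_r$ and $\|\phi\|_r\le\delta$, there is an orbit on $\B_s$ with $c^0=c+\phi$ and
\[
\|c^k-c\|_s\le C\theta^k\|\phi\|_r\qquad\text{for all }k\ge0.
\]
\end{definition}
A change of norm on $\R^d$ is absorbed by rescaling $r$ and $s$, so the definition does not depend on that norm.

\subsection{Warm-Up: Scalar Monomials}
The following calculation motivates the weights $w_n$. Let the actions be scalar, let $L_1=L_2=\lambda$, and suppose $g(0)$ has nonzero entries. To lowest order, $\Omega$ turns an error $x^n$ in one conjecture into a fixed multiple of $n\lambda^{n-1}x^{n-1}$ in the other. After about $n$ steps the error reaches the low order coefficients, multiplied by roughly $n!\,\lambda^{n(n-1)/2}$. Class $\gamma$ allows an initial coefficient of size $\gamma^{n(n-1)/2}$. One therefore expects a transition at $\gamma|\lambda|=1$.

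\section{Conjecture Dynamics: Operator Form}
In this section and the next we assume $\gamma\rho(\bL)<1$. Choose $\rho(\bL)<\mu<\kappa<1/\gamma$, and replace the norm by $\sup_{k\ge0}\mu^{-k}|\bL^kx|$. Each power of $\bL$ preserves or swaps the two factors of $\R^d$, so the new norm has the required form, and $\|\bL\|\le\mu$. Since $[c]_r=\|\bL\|r+O(r^2)$, for all small $r$ we have
\begin{equation}\label{eq:contract}
[c]_r<\kappa r,\qquad\text{and hence}\qquad c(\B_a)\subset\B_{\kappa a}\quad(0\le a\le r).
\end{equation}
The next result shows that this contraction makes up for the derivative lost in the update. We let the costs vary as well, for use in Section~\ref{sec:exist}.

\begin{proposition}[Perturbation Dynamics]\label{prop:lin}
Fix $R>0$ with $f=(f_1,f_2)$ defined on $\B_R$. For every small $r$ there are $\delta,\delta_1,C>0$ such that the following hold for all costs $\tilde f$ with $\eta:=\|\tilde f-f\|_R\le\delta$ and all $\phi\in X_r$ with $\|\phi\|_r\le\delta$.
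\begin{enumerate}
\item[i.] In the game $\tilde f$, the pair $c+\phi$ has an update $c+\Phi(\phi)$ on $\B_r$, with $\|\Phi(\phi)\|_r\le C(\|\phi\|_r+\eta)$. At each $x\in\B_r$, its value is the only root of the update equation within $\delta_1$ of $c(x)$.
\item[ii.] Given $\varepsilon>0$, if $\eta$, $\|\phi\|_r$ and $\|\phi'\|_{\gamma r}$ are small enough, then
\begin{equation}\label{eq:strict}
\|\Phi(\phi)-\Phi(\phi')-\Omega(\phi-\phi')\|_r\le\varepsilon\|\phi-\phi'\|_r.
\end{equation}
\end{enumerate}
In particular, for $\tilde f=f$ the map $\Phi$ fixes $0$ and has Fr\'echet derivative $\Omega$ there.
\end{proposition}
\begin{proof}
Define $\tilde F,\tilde G$ from $\tilde f$, and put $\tilde E=\tilde F+Dc^\top\tilde G$. Use the maximum norm on $\R^d\times\R^d$. By Lemma~\ref{lem:calc}, for small $r$ the maps $E,G$ and their first two derivatives have finite norm $\|\cdot\|_{2r}$, the corresponding norms for $\tilde E-E$ and $\tilde G-G$ are $O(\eta)$, and $\|P^{-1}\|_r<\infty$. Constants below may depend on $r$.

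For a function $U(y,x)$ write $U[\psi](x)=U(c(x)+\psi(x),x)$. If $\|\psi\|_r$ is small, then \eqref{eq:contract} shows that $c+\psi$ maps $\B_r$ into itself and $[c+\psi]_r\le\kappa r$. Lemma~\ref{lem:calc} and the integral form of the mean value theorem give, for small $\psi,\psi'$,
\begin{gather}
\|U[\psi]\|_r\le\|U\|_{2r},\qquad\|U[\psi]-U[\psi']\|_r\le\|D_yU\|_{2r}\|\psi-\psi'\|_r,\label{eq:U}\\
\|D\phi\circ(c+\psi)\|_r\le\|D\phi\|_{r,\kappa r}\le C\|\phi\|_r.\label{eq:Dphi}
\end{gather}
Applying \eqref{eq:U} to $D_yE$ and $D_y(\tilde E-E)$, and using $D_yE[0]=P$, we get
\begin{equation}\label{eq:E}
\|\tilde E[\psi]-\tilde E[\psi']-P(\psi-\psi')\|_r\le C(\eta+\|\psi\|_r+\|\psi'\|_r)\|\psi-\psi'\|_r.
\end{equation}

(i) The update equation is $\mathcal E(\psi,\phi)=0$, where
\[
\mathcal E(\psi,\phi)=\tilde E[\psi]+\big(D\phi\circ(c+\psi)\big)^\top\tilde G[\psi].
\]
The map $\Gamma(\psi)=\psi-P^{-1}\mathcal E(\psi,\phi)$ sends pairs to pairs. Since $\|\tilde E[0]\|_r=O(\eta)$, the estimates above give
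\[
\|\Gamma(\psi)\|_r\le C_1\big(\eta+\|\phi\|_r+(\eta+\|\psi\|_r)\|\psi\|_r\big).
\]
For small $\delta$, the map $\Gamma$ therefore preserves the closed ball of radius $2C_1(\eta+\|\phi\|_r)$ in $X_r$. By Lemma~\ref{lem:calc}(iv), this ball is complete in the uniform norm.

For fixed $x$, the value $\Gamma(\psi)(x)$ is a function of $v=\psi(x)$ alone, and its derivative in $v$ is $O(\eta+\|\phi\|_r+|v|)$. This is at most $1/2$ for $|v|\le\delta_1$, once $\delta_1$ and $\delta$ are small. The contraction principle in the uniform norm gives $\Phi(\phi)$, and the same bound gives pointwise uniqueness.

(ii) Put $\psi=\Phi(\phi)$, $\psi'=\Phi(\phi')$ and $\Delta=\phi-\phi'$. Subtracting the two update equations gives
\[
0=\big\{\mathcal E(\psi,\phi')-\mathcal E(\psi',\phi')\big\}+\big(D\Delta\circ(c+\psi)\big)^\top\tilde G[\psi].
\]
Because $\gamma^2\kappa r<\gamma r$, Lemma~\ref{lem:calc}(iii) gives $\|D^2\phi'\|_{r,\kappa r}\le C\|\phi'\|_{\gamma r}$. Hence
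\[
\|D\phi'\circ(c+\psi)-D\phi'\circ(c+\psi')\|_r\le C\|\phi'\|_{\gamma r}\|\psi-\psi'\|_r.
\]
Together with \eqref{eq:U}--\eqref{eq:E}, this shows that the term in braces is $P(\psi-\psi')$ up to an error of norm $o(1)\|\psi-\psi'\|_r$. Here $o(1)$ tends to zero with $\eta+\|\phi\|_r+\|\phi'\|_{\gamma r}$. By Lemma~\ref{lem:calc}(v), \eqref{eq:U} and \eqref{eq:Dphi}, the other term is $(D\Delta\circ c)^\top g=-P\Omega\Delta$ up to an error $o(1)\|\Delta\|_r$. Thus
\[
\|\psi-\psi'-\Omega\Delta\|_r\le o(1)\big(\|\psi-\psi'\|_r+\|\Delta\|_r\big).
\]
Since $\Omega$ is bounded by \eqref{eq:Dphi}, this first gives $\|\psi-\psi'\|_r\le C\|\Delta\|_r$ and then \eqref{eq:strict}.
\end{proof}

\section{Spectral Analysis via Taylor Truncation}
For $\gamma>1$ a conjecture is not determined by its Taylor series. The spectrum of $\Omega$ can nevertheless be computed from the matrices $\Omega_{[N]}$. We complexify all spaces when discussing spectra.

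\begin{proposition}[Spectrum Computation]\label{prop:spec}
Let $\gamma\rho(\bL)<1$. For every small $r$, the operator $\Omega$ is compact on $X_r$, and its spectrum is
\[
\Sigma=\lim_{N\to\infty}\spec(\Omega_{[N]})
\]
in the Hausdorff metric. In particular, $\Sigma$ does not depend on $r$, and $\rho(\Omega)$ equals $\xm:=\lim_N\rho(\Omega_{[N]})$. An eigenfunction with nonzero eigenvalue has a nonzero Taylor series at $0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:calc}(i)--(iii) and \eqref{eq:contract}, there is a constant $C$, independent of $a\in[0,r]$, such that
\begin{equation}\label{eq:tail}
\|\Omega\phi\|_{a,r}\le\sum_{n\ge1}\varepsilon_n\,w_nr^n|\phi|_{n,a},\qquad\varepsilon_n=Cn(\gamma\kappa)^{n-1}\to0.
\end{equation}
With $a=r$, this and Lemma~\ref{lem:calc}(iv) show that $\Omega$ is compact on $X_r$.

Let $Y$ be the Banach space of formal conjecture pairs with finite norm $\|\cdot\|_{0,r}$. Since $c(0)=0$, the operator $\Omega$ acts on $Y$, and \eqref{eq:tail} with $a=0$ shows that $\Omega J_N\to\Omega$ in operator norm there. The spectrum of $\Omega J_N$ is that of $\Omega_{[N]}$, which contains $0$ because $\Omega$ annihilates constants. If bounded operators converge in norm to a compact operator, their spectra converge to its spectrum in the Hausdorff metric \citep{newburgh}. So $\Sigma$ exists and is the spectrum of $\Omega$ on $Y$.

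The Taylor map $J:X_r\to Y$ satisfies $J\Omega=\Omega J$, and its range is dense because it contains the polynomials. If $0\ne\lambda\in\Sigma$, then $\Omega-\lambda$ has closed proper range in $Y$. Hence it cannot be surjective on $X_r$, and $\lambda$ is in the spectrum on $X_r$.

Conversely, let $\Omega\phi=\lambda\phi$ with $\phi\in X_r$ and $\lambda\ne0$. It suffices to show that $J\phi=0$ forces $\phi=0$. Choose $N$ with $\varepsilon_n\le|\lambda|/2$ for $n>N$. If $J\phi=0$, then $|\phi|_{n,a}\le(n+1)a|\phi|_{n+1,a}$ for every $n$. Using this for $n\le N$ in \eqref{eq:tail} gives
\[
|\lambda|\,\|\phi\|_{a,r}\le\big(|\lambda|/2+C_Na\big)\|\phi\|_{a,r}.
\]
So $\phi$ vanishes on some $\B_a$ with $a>0$. The value $(\Omega^k\phi)(x)$ depends only on the derivatives of $\phi$ at the $k$th iterate of $x$ under $c$, and that point lies in $\B_{\kappa^kr}$. Thus $\phi=\lambda^{-k}\Omega^k\phi=0$ on $\B_r$ for large $k$.
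\end{proof}

\section{Equilibrium Stability}
To show that the threshold is necessary, we need each player's action to affect the other's cost in a dominant direction of $\bL$.

\begin{assumption}\label{a:ext}
There is an eigenvector $\zeta=(\zeta_1,\zeta_2)\in\mathbb C^d$ of $\bL^\top$, with eigenvalue $\lambda$ of modulus $\rho(\bL)$, such that
\[
\alpha_i:=\nabla_if_{-i}(0)^\top P_i^{-1}\zeta_i\ne0,\qquad i=1,2.
\]
\end{assumption}
For scalar actions with $L_1L_2\ne0$, this says only that the externalities $\partial_if_{-i}(0)$ are nonzero.

\begin{theorem}\label{thm:main}
Let $\gamma\ge1$, and let the costs and the regular first-order CCVE $c$ be of class $\gamma$. If $\gamma^2\rho(L_1L_2)\ge1$, suppose also that Assumption~\ref{a:ext} holds. Then the following are equivalent:
\begin{enumerate}
\item[a.] $c$ is exponentially stable in class $\gamma$;
\item[b.] $\gamma^2\rho(L_1L_2)<1$, and $\Omega$ has spectral radius less than one on $X_r$ for all small $r$;
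\item[c.] $\gamma^2\rho(L_1L_2)<1$ and $\xm=\lim_N\rho(\Omega_{[N]})<1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $\gamma^2\rho(L_1L_2)<1$, and let $r$ be small. If $\xm<1$, then orbits starting near $c$ in $X_r$ converge in $X_r$ at rate $O(\theta^k)$ for every $\theta>\xm$. If $\xm>1$, then $0$ is a Lyapunov unstable fixed point of $\Phi$ in $X_r$.
\end{corollary}

The necessity of the threshold comes from the following construction, which deals with the nonlinear update directly.

\begin{proposition}\label{prop:blow}
Let Assumption~\ref{a:ext} hold and let $\gamma\rho(\bL)\ge1$. For every $r>0$ there are $\phi^n\in X_r$, $n\ge3$, with $\|\phi^n\|_r\to0$ and the following property. The pair $c+\phi^n$ has $n-2$ successive updates that are smooth germs fixing $0$, and the last of them, $c+\psi^n$, satisfies $\|D^2\psi^n(0)\|\to\infty$.
\end{proposition}
\begin{proof}
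First we follow the leading Taylor term. Let $\phi=\phi_m+O(|x|^{m+1})$ be smooth, with $\phi_m$ homogeneous of degree $m\ge3$. Equation \eqref{eq:update} holds at $(0,0)$, where its $y$-derivative is $P(0)$. So it has a unique smooth solution germ $y=c(x)+\psi(x)$ with $\psi(0)=0$. Since $E(c+\psi,x)=(P(0)+O(|x|))\psi$, we get $\psi=O(|x|^{m-1})$. Hence $y=\bL x+O(|x|^2)$, and
\begin{equation}\label{eq:S}
\psi=S\phi_m+O(|x|^m),\qquad\text{where}\quad(S\phi_m)(x)=-P(0)^{-1}D\phi_m(\bL x)^\top g(0).
\end{equation}

Let $h_{i,m}$ be the complex pair whose $i$th component is $P_i^{-1}\zeta_i\,(\zeta_{-i}^\top x_{-i})^m$ and whose other component is zero. From $L_i^\top\zeta_{-i}=\lambda\zeta_i$ we obtain
\[
Sh_{i,m}=-m\lambda^{m-1}\alpha_i\,h_{-i,m-1}.
\]
Write $C$ for constants independent of $n$. Since $\alpha_1\alpha_2\lambda\ne0$,
\begin{equation}\label{eq:growth}
\|D^2S^{n-2}h_{1,n}\|\ge C^{-n}\,n!\,|\lambda|^{n(n-1)/2}.
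\end{equation}

Next we find a small pair with leading term $h_{1,n}$. Let $\sigma$ apply the sine function to each coordinate, and put $u_n(x)=\epsilon^nh_{1,n}(\sigma(x/\epsilon))$ for $\epsilon>0$. Then $u_n=h_{1,n}+O(|x|^{n+1})$. The entire map $h_{1,n}\circ\sigma$ is bounded by $C^n$ on the set where all coordinates have imaginary part of modulus at most one. Cauchy's estimates give
\[
|u_n|_{m,r}\le C^nK^m\epsilon^{n-m},
\]
with $K$ depending only on the norm of $\R^d$. Take $\epsilon=2Kr\gamma^{-n}$. Then
\[
\|u_n\|_r\le(2CKr)^n\sum_{m\ge0}2^{-m}w_m\gamma^{-n(n-m)}\le2(2CKr)^nw_n,
\]
because $w_m\gamma^{-n(n-m)}=w_n\gamma^{-(n-m)(n-m+1)/2}\le w_n$ for all integers $m\ge0$.

The operator $S$ is real, so either the real or the imaginary part of $h_{1,n}$ satisfies \eqref{eq:growth} up to a factor $2$. Let $\phi^n$ be the corresponding part of $u_n/(w_n\sqrt{n!})$. Then $\|\phi^n\|_r\le C^n/\sqrt{n!}\to0$. Applying \eqref{eq:S} for $m=n,\dots,3$ gives
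\[
\|D^2\psi^n(0)\|\ge C^{-n}\sqrt{n!}\,(\gamma|\lambda|)^{n(n-1)/2}\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}]
Proposition~\ref{prop:spec} gives b$\Leftrightarrow$c.

Suppose b holds, let $s$ be small, and let $\xm<\theta<1$. Choose an equivalent norm on $X_s$ in which $\|\Omega\|<\theta$. By Proposition~\ref{prop:lin}, $\Phi(\phi)=\Omega\phi+o(\|\phi\|)$, so $\|\Phi(\phi)\|\le\theta\|\phi\|$ near $0$. Since $\|\phi\|_s\le\|\phi\|_r$ for $s\le r$, this proves a, with the stated rate.

Suppose a holds and $\gamma\rho(\bL)\ge1$. Take $r=1$ and the pairs $\phi^n$ of Proposition~\ref{prop:blow}. As $n\to\infty$, the orbits $(c^k)$ supplied by Definition~\ref{def:stable} tend to $c$ in $C^2(\B_s)$, uniformly in $k$. When $\phi$ is small in $C^2$, equation \eqref{eq:update} at $x=0$ has at most one root in a fixed neighborhood of $0$, because $P(0)$ is invertible. If $c^k-c=O(|x|^3)$, that root is $0$. So $c^{k+1}(0)=0$, and by continuity $c^{k+1}$ agrees near $0$ with the germ in \eqref{eq:S}. By induction, $c^{n-2}=c+\psi^n$ near $0$ for large $n$. This contradicts $\|D^2\psi^n(0)\|\to\infty$. Hence a implies $\gamma\rho(\bL)<1$.

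Suppose now that a holds, $\gamma\rho(\bL)<1$ and $\xm>0$. For small $r$, take an eigenfunction $\phi$ in the complexification of $X_r$ with eigenvalue of modulus $\xm$. Let $s,C,\theta$ be as in Definition~\ref{def:stable}, and let $u$ be the real or imaginary part of $\phi$. For small $t$, the orbit of $c+tu$ equals $c+\Phi^k(tu)$ on $\B_s$, by the uniqueness in Proposition~\ref{prop:lin}(i). Dividing the stability estimate by $t$ and letting $t\to0$ gives $\|\Omega^ku\|_s\le C\theta^k\|u\|_r$. Thus $\xm^k\|\phi\|_s=O(\theta^k)$. The Taylor series of $\phi$ is nonzero, so $\|\phi\|_s>0$ and $\xm\le\theta<1$. This proves a$\Rightarrow$c.

Finally, let $\gamma\rho(\bL)<1<\xm$. Split the spectrum along a circle of radius in $(1,\xm)$ that does not meet it. This gives an invariant splitting $X_r=U\oplus V$ with $U\ne0$. In suitable equivalent norms, $\|\Omega u\|\ge\mu_1\|u\|$ on $U$ and $\|\Omega v\|\le\mu_2\|v\|$ on $V$, with $\mu_1>\max\{1,\mu_2\}$. In a small ball, $\Phi$ then preserves the cone $\|v\|\le\|u\|$ and multiplies $\|u\|$ by at least a fixed factor greater than one. Every nonzero point of the cone eventually leaves that ball.
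\end{proof}

\begin{remark}\rm
Proposition~\ref{prop:blow} uses only smoothness of $f$ and $c$. If Assumption~\ref{a:ext} holds and $\rho(\bL)>0$, it applies for all large $\gamma$. So there are perturbations tending to zero in $C^\infty$ whose orbits do not stay close to $c$ in $C^2$.
\end{remark}

\subsection{Quadratic Games}
Consider the costs of \citet{calderone},
\[
f_i=\tfrac12x_i^\top A_ix_i+x_{-i}^\top B_ix_i+\tfrac12x_{-i}^\top D_ix_{-i}+a_i^\top x_i+b_i^\top x_{-i},
\]
with $A_i,D_i$ symmetric, and let $c$ be affine. Then $P$ is constant, with blocks $P_i=A_i+L_i^\top B_i$. Put $Q_i=D_i+B_iL_{-i}$, and define $\Omega_n$ on homogeneous polynomial pairs of degree $n$ by
\[
(\Omega_n\phi)_i(x_{-i})=-P_i^{-1}\,D\phi_{-i}(L_{-i}x_{-i})^\top Q_ix_{-i}.
\]

\begin{corollary}\label{cor:quad}
For a regular affine first-order CCVE of a quadratic game, condition c of Theorem~\ref{thm:main} is equivalent to
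\[
\gamma^2\rho(L_1L_2)<1\qquad\text{and}\qquad\rho(\Omega_n)<1\quad\text{for all }n\ge1.
\]
When the first inequality holds, $\xm=\max_n\rho(\Omega_n)$, and only finitely many $n$ need to be checked.
\end{corollary}
\begin{proof}
Since $g$ is affine, $\Omega=\Omega_n+S$ on homogeneous pairs of degree $n$, where $S$ from \eqref{eq:S} lowers the degree. So $\Omega_{[N]}$ is block triangular with diagonal blocks $0,\Omega_1,\dots,\Omega_N$. In the norm $|\cdot|_{n,0}$ we have $\|\Omega_n\|\le Kn\|\bL\|^{n-1}$, where $K$ is the norm of the bilinear map $(Z,x)\mapsto P^{-1}Z^\top(Dg)x$. When $\rho(\bL)<1$, we may choose the norm so that $\|\bL\|<1$.
\end{proof}

The block $\Omega_1$ sends a slope error $\Delta L_i$ to $\Delta L_{-i}=-P_i^{-1}\Delta L_i^\top Q_i$. Thus $\Omega_1^2$ is the linearization of the composite linear fractional transformation of \citet{calderone}, and their stability criterion is $\rho(\Omega_1)<1$. For scalar actions,
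\begin{equation}\label{eq:scalar}
\rho(\Omega_n)=n\,|L_1L_2|^{(n-1)/2}\rho(\Omega_1),\qquad\rho(\Omega_1)^2=\Big|\frac{Q_1Q_2}{P_1P_2}\Big|.
\end{equation}
So their criterion also decides stability among analytic conjectures when $|L_1L_2|\le1/4$. For larger slopes, $\rho(\Omega_2)>\rho(\Omega_1)$ unless both vanish.

\begin{remark}\rm
Fix the quadratic terms and the slopes of an affine CCVE with $\rho(\bL)>0$. Then Assumption~\ref{a:ext} holds for almost all linear terms $(a,b)$. Indeed, $\zeta_1,\zeta_2\ne0$, and $I-\bL$ is invertible by the second order condition. So $\xc$ and the $\alpha_i$ are linear in $(a,b)$. Taking $a_i=-L_i^\top b_i$ gives $\xc=0$ and $\nabla_{-i}f_i(\xc)=b_i$, so neither $\alpha_i$ vanishes identically.
\end{remark}

\section{Observations on Existence and Uniqueness}\label{sec:exist}
Theorem~\ref{thm:main} starts from a given equilibrium. The same estimates also construct equilibria of nonquadratic games.

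\begin{theorem}[Persistence]\label{thm:persist}
Let the costs and the regular first-order CCVE $c$ be of class $\gamma$, with $\gamma^2\rho(L_1L_2)<1$ and $1\notin\Sigma$. Fix $R$ as in Proposition~\ref{prop:lin}. For every small $r$ there are $\delta,C>0$ such that, whenever $\eta=\|\tilde f-f\|_R$ is small enough, the game $\tilde f$ has exactly one pair $\tilde c$ that is its own update on $\B_r$ and has $\|\tilde c-c\|_r\le\delta$. Moreover:
\begin{enumerate}
\item[i.] $\|\tilde c-c\|_r\le C\eta$, and $\tilde c$ is a first-order CCVE at a unique point of $\B_r$;
\item[ii.] if $c$ is a CCVE, then so is $\tilde c$;
\item[iii.] if $\xm<1$, the iteration in the game $\tilde f$ converges exponentially to $\tilde c$ in $X_r$, from every point of a neighborhood of $c$ that does not depend on $\tilde f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $r$ so small that Propositions~\ref{prop:lin} and~\ref{prop:spec} apply at both radii $r$ and $\gamma r$. Then $I-\Omega$ is invertible on both spaces. The map
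\[
\Psi(\phi)=(I-\Omega)^{-1}\big(\Phi(\phi)-\Omega\phi\big)
\]
has the same fixed points as $\Phi$. For small data it commutes with restriction from $\B_{\gamma r}$ to $\B_r$, by the uniqueness in Proposition~\ref{prop:lin}(i).

Estimate \eqref{eq:strict} at radius $\gamma r$, with $\phi'=0$, gives $\|\Psi(\phi)\|_{\gamma r}\le\frac12\|\phi\|_{\gamma r}+C_1\eta$ for small $\phi$ and $\eta$. So the iterates $\Psi^k(0)$ stay in the ball $\|\phi\|_{\gamma r}\le2C_1\eta$. The same estimate at radius $r$ gives a $\delta>0$ such that
\begin{equation}\label{eq:half}
\|\Psi(\phi)-\Psi(\phi')\|_r\le\tfrac12\|\phi-\phi'\|_r\qquad\text{if}\quad\eta,\ \|\phi\|_r,\ \|\phi'\|_{\gamma r}\le\delta.
\end{equation}
Hence the iterates converge in $X_r$ to some $\phi^*$. By Lemma~\ref{lem:calc}(iv), $\phi^*$ extends to $\B_{\gamma r}$ with $\|\phi^*\|_{\gamma r}\le2C_1\eta$. Taking $\phi'=\phi^*$ in \eqref{eq:half} shows that $\phi^*$ is a fixed point, and that it is the only one with $\|\phi\|_r\le\delta$. After decreasing $\delta$, Proposition~\ref{prop:lin}(i) shows that every pair $c+\phi$ in this ball that is its own update satisfies $\Phi(\phi)=\phi$.

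Put $\tilde c=c+\phi^*$. By \eqref{eq:contract}, for small $\eta$ it is a contraction of $\B_r$ into its interior. It therefore has a unique fixed point, of size $O(\eta)$, which proves (i). The Hessians in Definition~1 change by $O(\eta)$, which proves (ii). For (iii), use \eqref{eq:strict} with $\phi'=\phi^*$ and an equivalent norm in which $\|\Omega\|<1$.
\end{proof}

In particular, every affine equilibrium that passes the test in Corollary~\ref{cor:quad} continues to an attracting equilibrium of all nearby games of class $\gamma$. Weakly coupled games give another application.

\begin{corollary}
Let $f_i(x)=p_i(x_i)+\varepsilon q_i(x)$ with $p_i,q_i$ of class $\gamma$, where $\nabla p_i(0)=0$ and $D^2p_i(0)\succ0$. For small $r$ and then small $|\varepsilon|$, the game has exactly one CCVE in a fixed neighborhood of $0$ in $X_r$. The iteration converges to it from all sufficiently small constant (Nash) conjectures.
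\end{corollary}
\begin{proof}
For $\varepsilon=0$, the pair $c=0$ is a CCVE with $\bL=0$ and $g=0$, so $\Omega=0$. Apply Theorem~\ref{thm:persist}.
\end{proof}

For scalar games, local uniqueness fails beyond the same threshold. Multiplicity among unrestricted conjectures goes back to \citet{laitner} and \citet{boyer}. The point of the next theorem is the regularity of the conjectures it produces.

\begin{theorem}[Multiplicity]\label{thm:many}
Let $d_1=d_2=1$ and $\gamma>1$. Let the costs and the CCVE $c$ be of class $\gamma$, with $\partial_if_{-i}(0)\ne0$ for $i=1,2$ and $\gamma^2|L_1L_2|>1$. Then there are $r_0,C>0$ such that every $z\in\R^2$ near $0$ is the action profile of a CCVE $\tilde c$ with $\|\tilde c-c\|_{r_0}\le C|z|$.
\end{theorem}
\begin{proof}
Rescale the actions so that $|L_1|=|L_2|=\rho(\bL)$, and use the maximum norm. The local inverse $e=c^{-1}$ is a conjecture pair of class $\gamma$. Indeed, by Lemma~\ref{lem:calc}(ii) and $\|c-\bL\|_s=O(s^2)$, the map $e\mapsto\bL^{-1}(\mathrm{id}-(c-\bL)\circ e)$ preserves the set $\{e(0)=0,\ [e]_r\le2\|\bL^{-1}\|r\}$ for small $r$, and it contracts the uniform norm there.

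Put $H_i=-\partial_if_i/\partial_{-i}f_i$, listing player $i$'s action first. Substituting $y=c(x)$ turns the consistency equation into
\begin{equation}\label{eq:adv}
c_{-i}'(y_i)=H_i\big(y_i,e_{-i}(y_i)\big),\qquad i=1,2.
\end{equation}
We seek a solution $\tilde c=c+\phi$ with inverse $e+\psi$. Here $\psi$ is a pair on $\B_r$, measured by $\|\psi\|_*=\|\psi\|_{r,r/\gamma}$. The pair $\phi$ is smooth on $\R^2$ and each $\phi_i'$ vanishes outside $[-r,r]$, so $\|\phi\|_{a,r}=\|\phi\|_r$ for all $a\ge r$. Let $\chi$ be a Gevrey function supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Define
\begin{align*}
\psi^+&=e\circ\big(\mathrm{id}-\phi\circ(e+\psi)\big)-e,\\
\phi^+_{-i}(y_i)&=z_{-i}-c_{-i}(z_i)+\int_{z_i}^{y_i}\chi(t/r)\Big\{H_i\big(t,e_{-i}(t)+\psi_{-i}(t)\big)-H_i\big(t,e_{-i}(t)\big)\Big\}\,dt.
\end{align*}

For small $r$ we have $[e]_{r,r/\gamma}=r/(\gamma\rho(\bL))+O(r^2)<r$. So for small $\psi$, Lemma~\ref{lem:calc}(ii) gives $\|\phi\circ(e+\psi)\|_*\le\|\phi\|_r$. Since $w_{n+1}r^n=w_n(r/\gamma)^n$, integration satisfies $\|\int_{z_i}u\|_r\le3r\|u\|_*$ when $|z_i|\le r$. Also $\|\chi(\cdot/r)\|_*=\|\chi\|_{1,1/\gamma}$ is finite and independent of $r$. Apply the mean value theorem to $e$ and $H_i$, as in \eqref{eq:U}. This gives a constant $K$, independent of small $r$, such that
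\[
\|\psi^+\|_*\le K\|\phi\|_r,\qquad\|\phi^+\|_r\le K|z|+Kr\|\psi\|_*
\]
whenever $\phi,\psi,z$ are small enough in terms of $r$.

Fix $r$ with $K^2r\le1/2$. For small $z$, the set $\{\|\phi\|_r\le2K|z|,\ \|\psi\|_*\le2K^2|z|\}$ is then invariant. It is convex, it is compact in the uniform norm by Lemma~\ref{lem:calc}(iv), and the map is continuous on it in that norm. Schauder's theorem gives a fixed point.

The first equation says that $\tilde c\circ(e+\psi)=\mathrm{id}$ on $\B_r$. The second says that $\tilde c(z)=z$, and that $\tilde c$ and $e+\psi$ satisfy \eqref{eq:adv} on $\B_{r/2}$. So $\tilde c$ is consistent on $(e+\psi)(\B_{r/2})$. By the intermediate value theorem, this set contains a ball $\B_{r_0}$ with $r_0\le r$ independent of small $z$. The Hessian condition at $z$ holds by continuity.
\end{proof}

\section{Examples}
\subsection{Linear Cournot Duopoly}
Let $f_i=\frac\beta2x_i^2-x_i(1-x_1-x_2)$ with $\beta>0$, and let $t\in(0,1)$ solve $t+1/t=2+\beta$. The consistent conjectures of \citet{bresnahan} are $c_i(x_{-i})=t(1-x_{-i})$. Here $L_i=Q_i=-t$ and $P_i=1/t$. The externalities equal $t/(1+t)$, so Assumption~\ref{a:ext} holds. By \eqref{eq:scalar},
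\[
\rho(\Omega_n)=n\,t^{n+1}.
\]
The affine test $t^2<1$ is passed for every $\beta>0$. However, $n^{1/(n+1)}$ is largest over the integers at $n=4$. So the equilibrium is exponentially stable in class $\gamma$ if and only if
\[
\gamma t<1\qquad\text{and}\qquad\beta>4^{1/5}+4^{-1/5}-2\approx0.0774.
\]
For smaller $\beta$ it is unstable among analytic conjectures, and the first mode to lose stability is quartic.

\subsection{Failure of Finite Approximations}
Fix $N\ge2$ and consider
\[
f_i=\tfrac23\big(x_i-\tfrac12x_{-i}\big)^2+h\big(x_{-i}-\tfrac12x_i\big),\qquad-h'(3s/4)=1+s/2+\tau s^N,\qquad h(0)=0.
\]
For every $\tau$, the pair $c_i(x_{-i})=x_{-i}/2$ is a CCVE with $P=I$, and
\[
(\Omega\phi)_i(s)=(1+s/2+\tau s^N)\,\phi_{-i}'(s/2).
\]
For $\tau=0$ the game is quadratic and $\xm=\max_nn2^{-n}=1/2$. For $\tau>0$, restrict the truncations of order at least $N$ to symmetric pairs. They have nonnegative entries in the monomial basis, and they contain the cycle $s\to s^N\to s^{N-1}\to\dots\to s$ of length $N$. Hence
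\[
\xm^N\ge\tau\,N!\,2^{-N(N-1)/2}.
\]
Among analytic conjectures, the equilibrium is thus stable for $\tau=0$ and unstable for large $\tau$, although the costs agree to order $N$. The limit in Theorem~\ref{thm:main}c cannot be replaced by a truncation of fixed order.

The quadratic approximation can also reject a stable equilibrium. For $f_i=\frac12(1+2x_{-i})x_i^2+x_{-i}^2+x_{-i}$, the pair $c=0$ is a CCVE with $(\Omega\phi)_i=-\phi_{-i}'(0)$, so $\xm=0$. Dropping the cubic term gives a quadratic game in which the same pair has $\rho(\Omega_1)=2$.

\section{Discussion \& Open Questions}
The stability of a CCVE depends on the regularity of the conjectures that the players may adopt, and on cost derivatives of every order. All of our results are local. We have not determined the regularity threshold when Assumption~\ref{a:ext} fails, nor whether local uniqueness holds at $\gamma^2\rho(L_1L_2)=1$. Theorem~\ref{thm:many} is proved only for scalar actions; for vector actions, \eqref{eq:adv} is replaced by a system of functional partial differential equations. It would also be of interest to treat more than two players, and to learn whether stable nonlinear equilibria branch off when the affine Cournot equilibrium loses stability.

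\end{document}
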